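# Lower Bounds and Exact Sampling with a Restricted Gaussian Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Shen and Tian showed that $O(\frac1{\eta\mu}\log\frac d{\eta\mu\epsilon})$ calls to a restricted Gaussian oracle (RGO) of step size $\eta\le 1/\mu$ suffice to sample a $\mu$-strongly logconcave density on $\mathbb R^d$ to total variation distance $\epsilon$. Their algorithm is now called the proximal sampler. We study how far it can be improved by any algorithm which knows the mode, and otherwise accesses the target only through RGO calls of step size at most $\eta$.

- For $\eta\mu\le1$ and $\epsilon$ below an absolute constant, every algorithm with a fixed budget needs $\Omega(\frac1{\eta\mu}\log\frac d\epsilon)$ calls. The proximal sampler is thus optimal up to an absolute constant, jointly in all parameters.
- For fixed $T$, fixed small $\epsilon$ and large $d$, the least value of $\eta\mu$ at which $T$ calls suffice is $\Theta(d^{1/(2T)})$. The proximal sampler attains this threshold.
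- If calls are counted in expectation, the dependence on $\epsilon$ can be removed. We give an *exact* sampler using $O\big(1+\frac{\log(2d+1/(\eta\mu))}{\log(1+\eta\mu)}\big)$ expected calls, with no smoothness assumption. When $\eta\mu\ge d^{-O(1)}$ this is optimal, even among samplers allowed a small constant error.

## 1 Introduction

The reduction framework of [LST21] turns a sampler for heavily regularized versions of a logconcave density into a sampler for the density itself. Many high-accuracy samplers have since been built on it, e.g. [CCSW22, FYC23, CCDR26, LC26]. Their cost is the number of regularized subproblems times the cost of each. Much work has reduced the second factor. The first is still the iteration count of the alternating chain in [LST21].

The analogy with optimization suggests that this count could be lowered. The framework was modeled on the proximal point method, which can be accelerated [Gül92], and the accelerated method generically improves the condition number dependence of optimization algorithms [LMH15]. A sampling reduction has similar freedom: it may use momentum, vary its step size, query far from the bulk of the target, or output a point it was never given. We investigate these possibilities on two fronts.

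1. We prove lower bounds against all such reductions, which match the proximal sampler in the regimes described below.
2. We give a reduction whose output has no error at all. Its expected cost is that of running the proximal sampler to inverse polynomial accuracy.

### 1.1 Our results

Throughout, $g:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, not necessarily smooth, and $\pi\propto e^{-g}$.

**Definition 1** ($\eta$-RGO, [LST21]). Given $\lambda\in(0,\eta]$ and $v\in\mathbb R^d$, the oracle $\mathcal O(\lambda,v)$ returns a fresh sample from
$$\pi_{\lambda,v}(x)\propto\exp\Big(-g(x)-\frac{|x-v|^2}{2\lambda}\Big).$$

An *$\eta$-RGO algorithm* is given $d,\mu,\eta$ and the minimizer of $g$, and may call $\mathcal O$. It may be randomized, may choose each pair $(\lambda,v)$ adaptively, and has unlimited computation. It has no other access to $g$. Its *error* is the supremum over $g$ of the total variation distance between its output law and $\pi$. Below, $c\in(0,1]$ and $C\ge1$ denote absolute constants.

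Our benchmark is the proximal sampler. By known analyses, its error after $T$ calls is at most $8\sqrt d\,(1+\eta\mu)^{-T}$ (Proposition 1).

**Small steps.** Our first result covers the whole range of step sizes in Theorem 1 of [LST21].

**Theorem 1.** *Let $\eta\mu\le1$ and $d\ge1$. Every $\eta$-RGO algorithm making at most $T$ calls has error at least*
$$\max\Big(c\,e^{-C\eta\mu T},\ 1-Ce^{C\eta\mu T}d^{-c}\Big).$$
*This holds even if $g$ is promised to be even and coordinate-separable, with condition number at most $2$.*

The reduction from condition number $\kappa=L/\mu$ to constant condition number in [LST21] takes $\eta=1/L$. By Theorem 1, any reduction which sees only samples from these subproblems needs $\Omega(\kappa\log\frac d\epsilon)$ of them for small $\epsilon$. In particular, it cannot be accelerated.

**Large steps.** When $\eta\mu$ is large, the proximal sampler gains a factor of about $\eta\mu$ per call. Our second result shows that this rate determines the dimension that $T$ calls can handle.

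**Theorem 2.** *Let $\eta>0$ and $T\ge1$ satisfy $\big(C(1+\eta\mu)\big)^T\le\sqrt d$. Every $\eta$-RGO algorithm making at most $T$ calls has error at least $0.9$. This holds even if $g$ is promised to have condition number at most $13$.*

**Exact sampling.** Theorem 1 shows that the factor $\log\frac1\epsilon$ is necessary under a fixed budget. In expectation it is not.

**Theorem 3.** *For every $\eta>0$ there is an $\eta$-RGO algorithm which, for every $\mu$-strongly convex $g$, outputs a point with law exactly $\pi$ after an expected*
$$O\left(1+\frac{\log\big(2d+\frac1{\eta\mu}\big)}{\log(1+\eta\mu)}\right)$$
*calls.*

For $\eta\mu\le1$ this is $O(\frac1{\eta\mu}\log\frac{2d}{\eta\mu})$, which is the bound of [LST21] with $\epsilon$ removed.

To summarize, let $\mathsf T_{\max}(\epsilon)$ be the least budget, enforced on every run, with which error $\epsilon$ is achievable. Let $\mathsf T_{\rm avg}(\epsilon)$ be the corresponding minimax expected number of calls.

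**Corollary 1.** *There is an absolute constant $\epsilon_0>0$ such that the following hold.*

1. *If $\eta\mu\le1$ and $0<\epsilon\le\epsilon_0$, then $\mathsf T_{\max}(\epsilon)=\Theta\big(\frac1{\eta\mu}\log\frac d\epsilon\big)$.*
2. *For all $\eta>0$ and $0<\epsilon\le\epsilon_0$,*
$$\frac{\log\sqrt d}{\log(1+\eta\mu)+C}\le\mathsf T_{\max}(\epsilon)\le\left\lceil\frac{\log(8\sqrt d/\epsilon)}{\log(1+\eta\mu)}\right\rceil .$$
3. *If $\eta\mu\ge d^{-K}$ and $0\le\epsilon\le\epsilon_0$, then $\mathsf T_{\rm avg}(\epsilon)=\Theta_K\big(1+\frac{\log 2d}{\log(1+\eta\mu)}\big)$.*

Part 2 gives the threshold $d^{1/(2T)}$ stated in the abstract. It also shows that the proximal sampler has the optimal *leading constant* when $\eta\mu\to\infty$ and both $\eta\mu$ and $1/\epsilon$ are $d^{o(1)}$.

**Scope.** Our lower bounds do not apply to algorithms which also query values or gradients of $g$. Within our model, we leave two questions open. One is the dependence of $\mathsf T_{\max}$ on $\epsilon$ when $\eta\mu$ is large and $1/\epsilon$ is superpolynomial in $d$. The other is whether the term $\frac1{\eta\mu}$ inside the logarithm in Theorem 3 is needed when it is superpolynomial in $d$.

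### 1.2 Previous work

**The proximal sampler.** The Wasserstein contraction of [LST21] was extended in [CCSW22] to weakly logconcave targets and to functional inequalities. The latter paper also interprets the oracle as a backward heat flow, a view we use in Section 5. It checks on Gaussians that its rate is sharp for that particular chain. We are not aware of a previous matching lower bound against all RGO algorithms.

**Lower bounds for sampling.** For exact value and gradient oracles, lower bounds are known in low dimension [CGL+22, CDL+23] and for Gaussians [CDL+23, ZS26a]. At constant condition number, the dimension dependence in that model is subpolynomial [Ope26]; see [ZS26b] for further lower bounds. For stochastic gradients, [CBL22, CCDR26] use statistical indistinguishability. These results concern other oracles, and do not give ours.

The closest precedent for Theorem 1 is [Ven26], which studies how many *value* queries are needed to implement *one* RGO call for a Lipschitz potential. It proves an $\Omega(\log\frac1\epsilon)$ bound for fixed budgets by analytic continuation to a complex zero of the normalizing constant, and it gives exact samplers of bounded expected cost. Our proof uses the same continuation principle. The new ingredients are a family whose zero is avoided by every RGO, a growth bound proportional to the step size, and a direct product argument which yields $\log d$.

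Theorem 2 adapts the random matrix approach to matrix-vector lower bounds [SER18, BHSW20] to resolvents with adaptively chosen shifts.

**Exact sampling.** The outer loop of our sampler is a form of coupling from the past [PW96, MG98, Wil00]. Bernoulli factories were applied to exact sampling from Markov chains in [FH12], and rarely invoked expensive corrections appear in [GLMP24]. We cancel unknown normalizing constants by the exchange method with bridging [MGM06], which builds on [Nea01]. Our contribution is a contracting coupling which can be simulated exactly from RGO samples alone.

### 1.3 Technical overview

**Small steps.** Difficulty of estimation alone does not explain the logarithm. For example, a Gaussian with covariance $\mu^{-1}\mathbf I$ and unknown mean can be sampled exactly, in any dimension, by averaging $O(\frac1{\eta\mu})$ rescaled answers and adding noise. We instead use a family $\pi^\theta$ whose normalizing constant has a complex zero $\theta_*$ shared by none of its RGOs. Probabilities under the target then have a pole at $\theta_*$. Probabilities under any algorithm are holomorphic there, and of size $e^{O(\eta\mu T)}$. This forces error $e^{-O(\eta\mu T)}$ at some real $\theta$. A dual certificate of this fact gives a test statistic which adds up over $d$ coordinates.

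**Large steps.** We use most of the coordinates to push the bulk of $\pi$ a distance about $\sqrt d$ from the mode. On the remaining $O(T^2)$ coordinates, this displacement is the solution of a hidden linear system. A sample reveals that solution to accuracy about $d^{-1/2}$. On the other hand, each call shrinks the algorithm's residual by a factor of at most $O(1+\eta\mu)$.

**Exact sampling.** We run a chain, and imagine a stationary copy coupled to it. If we can certify that the two have met *without simulating the copy*, then our endpoint is the copy's endpoint. We build a coupling of polynomial cost whose failure probability, conditional on any bounded trajectory of our chain, has a known small bound. A Bernoulli factory then lets us reveal most of the success event with a coin toss. The coupling is simulated so rarely that its cost is negligible.

### 1.4 Roadmap

Section 2 collects notation and known facts. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, and may be read independently. Section 6 derives Corollary 1.

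## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. The density of $\mathcal N(0,s\mathbf I)$ is $\varphi_s$. A $\mu$-strongly convex function has condition number at most $\kappa$ if its gradient is $\kappa\mu$-Lipschitz.

We translate so that $g$ is minimized at $0$. Dilating space preserves $\eta\mu$ and the number of calls, so each section fixes a convenient scale. In the lower bounds, we may assume that exactly $T$ calls are made.

### 2.2 Technical facts

**Fact 1** ([BGL14, DM19]). Let $X$ be $\alpha$-strongly logconcave on $\mathbb R^d$ with mode $x_0$. Then $\operatorname{Var}f(X)\le\alpha^{-1}\mathbb E|\nabla f(X)|^2$ and $\mathbb E|X-x_0|^2\le d/\alpha$. If $f$ is $L$-Lipschitz, then $\mathbb Ee^{f(X)-\mathbb Ef(X)}\le e^{L^2/(2\alpha)}$.

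**Fact 2** (Two-constants theorem, [Ran95, Section 4.3]). Let $D\subset\mathbb C$ be a bounded domain containing a nondegenerate compact segment $\mathcal I$ and a point $\theta_*$. There is $\omega\in(0,1]$ such that every bounded holomorphic $\Phi$ on $D$ satisfies $|\Phi(\theta_*)|\le(\sup_{\mathcal I}|\Phi|)^\omega(\sup_D|\Phi|)^{1-\omega}$.

**Fact 3** ([DS01]). Let $G$ be a symmetric matrix of order at most $n$ with density proportional to $\exp(-\|G\|_F^2/(2\sigma^2))$. Then $\Pr[\|G\|\ge\sigma(\sqrt{2n}+t)]\le2e^{-t^2/2}$ for $t\ge0$.

**Fact 4** (Linear Bernoulli factory, [Hub16]). Let $M>1$. Given a coin of unknown bias $q\le\frac1{2M}$, one can simulate a coin of bias exactly $Mq$ using at most $19M$ tosses in expectation.

The proximal sampler starts at $x_0=0$ and sets $x_{t+1}=\mathcal O(\eta,y_t)$, where $y_t\sim\mathcal N(x_t,\eta\mathbf I)$.

**Proposition 1** ([LST21, CCSW22]). *For $T\ge1$, the law $\nu_T$ of $x_T$ satisfies $\|\nu_T-\pi\|_{\rm TV}\le8\sqrt d\,(1+\eta\mu)^{-T}$.*

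*Proof.* We combine three known bounds:
$$W_2^2(\nu_t,\pi)\le\frac{d/\mu}{(1+\eta\mu)^{2t}},\qquad \mathrm{KL}(\nu_{t+1}\|\pi)\le\frac{W_2^2(\nu_t,\pi)}{2\eta(1+\eta\mu)},\qquad \mathrm{KL}(\nu_{t+k}\|\pi)\le\frac{W_2^2(\nu_t,\pi)}{k\eta}.$$
They are Lemma 2 of [LST21], the proof of Lemma 4 there, and Theorem 2 of [CCSW22].

If $\eta\mu\ge1$, the first two give $\mathrm{KL}(\nu_T\|\pi)\le d(1+\eta\mu)^{-2T}$. Otherwise let $k=\lceil\frac1{\eta\mu}\rceil$. The claim is trivial for $T<k$. For $T\ge k$, the first and third bounds give $\mathrm{KL}(\nu_T\|\pi)\le e^4d(1+\eta\mu)^{-2T}$. Pinsker's inequality finishes both cases. ∎

## 3 Lower bound for small steps

In this section we scale so that $\mu=\frac23$ and $\eta\le\frac32$. For $\theta\in\mathcal I:=[-\frac1{10},\frac1{10}]$, define on $\mathbb R$
$$g_\theta(x)=\frac{x^2}2-2\log(1+\theta\cos x),\qquad \pi^\theta(x)\propto\varphi_1(x)(1+\theta\cos x)^2 .$$
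This potential is even, and
$$|g_\theta''(x)-1|=\frac{2|\theta\cos x+\theta^2|}{(1+\theta\cos x)^2}\le\frac13 .$$
Our hard instances are $g(x)=\sum_{i=1}^dg_{\theta_i}(x_i)$. All of them are minimized at $0$ and have condition number at most $2$.

### 3.1 A pole which the oracle does not see

For $m\in\mathbb R$ and $s>0$, let
$$q^\theta_{m,s}(x)=\frac{\varphi_s(x-m)(1+\theta\cos x)^2}{Z_{m,s}(\theta)},\qquad Z_{m,s}(\theta)=(1+\theta\alpha)^2+\theta^2V,$$
where $\alpha$ and $V$ are the mean and variance of $\cos X$ for $X\sim\mathcal N(m,s)$. The coordinates of $\mathcal O(\lambda,v)$ are independent. Coordinate $i$ has density $q^{\theta_i}_{m,s}$, with $m=\frac{v_i}{1+\lambda}$ and $s=\frac\lambda{1+\lambda}\le\min(\eta,\frac35)$. The target is $\pi^\theta=q^\theta_{0,1}$.

**Lemma 1.** *There are a bounded domain $D\supset\mathcal I$ in $\mathbb C$, a point $\theta_*\in D$ with $Z_{0,1}(\theta_*)=0$, and a constant $A$ with the following property. For all $m\in\mathbb R$, $s\in(0,\frac35]$ and $\theta\in D$, we have $Z_{m,s}(\theta)\ne0$ and*
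$$\int|q^\theta_{m,s}(x)|\,dx\le1+As .$$

*Proof.* From $\alpha=e^{-s/2}\cos m$ and $\mathbb E\cos2X=e^{-2s}\cos2m$, we compute
$$V=\tfrac12(1-\alpha^2)^2-\tfrac12(e^{-s}-\alpha^2)^2. \tag{1}$$
These formulas extend continuously to $s=0$. For the target, they give $\alpha_*=e^{-1/2}$ and $V_*=\frac12(1-\alpha_*^2)^2$.

For $\theta\neq0$, we have $Z_{m,s}(\theta)=0$ exactly when $-1/\theta=\alpha\pm i\sqrt V$. Consider the arc
$$\mathcal C=\{0\}\cup\Big\{-\frac1{\alpha_*+it}:t\ge\sqrt{V_*}\Big\}.$$
It joins $0$ to the zero $\theta_*:=-1/(\alpha_*+i\sqrt{V_*})$ of $Z_{0,1}$.

A zero of $Z_{m,s}$ on $\mathcal C$ would require $\alpha=\alpha_*$ and $V\ge V_*$. However, if $\alpha=\alpha_*$ and $s\le\frac35$, then (1) gives $V=V_*-\frac12(e^{-s}-e^{-1})^2<V_*$. There are no zeros on $\mathcal I$ either. So $Z_{m,s}(\theta)\ne0$ for all $m$, all $s\in[0,\frac35]$, and all $\theta$ in the compact connected set $\mathcal I\cup\mathcal C$.

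The function $Z$ is continuous, and periodic in $m$. By compactness, there is $c_0>0$ such that $|Z_{m,s}|\ge c_0$ on a bounded connected neighborhood $D$ of $\mathcal I\cup\mathcal C$, uniformly in these $m$ and $s$. For $\theta\in D$,
$$\int|q^\theta_{m,s}|=\frac{|1+\theta\alpha|^2+|\theta|^2V}{|(1+\theta\alpha)^2+\theta^2V|}\le1+\frac{2|\theta|^2V}{c_0}.$$
Finally, $V\le s$ by Fact 1. ∎

Let $\mathcal F_M$ be the set of holomorphic functions on $D$ which are bounded by $M$ and real on $\mathcal I$. The *transcript* $\mathcal H$ of an algorithm consists of its random seed and the $T$ answers.

**Lemma 2.** *Let $f$ be a function of the transcript with values in $[-1,1]$. Fix $i$, and fix $\theta_j\in\mathcal I$ for all $j\ne i$. Then $\theta_i\mapsto\mathbb Ef(\mathcal H)$ extends to an element of $\mathcal F_{M_0}$, where $M_0:=e^{A\eta T}$.*

*Proof.* Given the seed, the answers $x_1,\dots,x_T$ have density
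$$\prod_{j=1}^d\prod_{t=1}^Tq^{\theta_j}_{m_{t,j},s_t}(x_{t,j}), \tag{2}$$
where $(m_t,s_t)$ is determined by the seed and $x_1,\dots,x_{t-1}$. This expression is holomorphic in $\theta_i\in D$. Integrate its absolute value over $x_T$, then over $x_{T-1}$, and so on. By Lemma 1, the result is at most $(1+A\eta)^T\le M_0$.

By the mean value inequality, the supremum of its absolute value over a small disc in $D$ is also integrable. Hence its integral against $f$ is holomorphic, and bounded by $M_0$. ∎

### 3.2 A dual certificate

The function $\varphi_1(x)(1+\theta_*\cos x)^2$ is not almost everywhere zero, so its integral over some Borel set $E$ is nonzero. Fix such a set, and write
$$G(\theta):=\pi^\theta(E)=\frac{U(\theta)}{Z_{0,1}(\theta)}.$$
Here $U$ is a polynomial with $U(\theta_*)\ne0$.

**Lemma 3.** *There is an absolute constant $p\ge1$ such that the following hold for all $M\ge2$.*

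1. *Every $F\in\mathcal F_M$ has $\sup_{\mathcal I}|G-F|\ge M^{-p}$.*
2. *There is a signed measure $\sigma$ on $\mathcal I$ with $|\sigma|(\mathcal I)=1$ such that $\Delta:=\int G\,d\sigma\ge M^{-p}$, and $\int F\,d\sigma\le\Delta$ for all $F\in\mathcal F_M$.*

*Proof.* Let $\varepsilon=\sup_{\mathcal I}|G-F|$ and $\Phi=U-Z_{0,1}F$. Then $|\Phi|=O(\varepsilon)$ on $\mathcal I$, $|\Phi|=O(M)$ on $D$, and $\Phi(\theta_*)=U(\theta_*)$. Fact 2 gives $\varepsilon^\omega M^{1-\omega}=\Omega(1)$. Since $M\ge2$, this proves the first claim for a large enough $p$.

The convex set $\mathcal F_M$, viewed in $C(\mathcal I)$, is therefore disjoint from the open ball of radius $M^{-p}$ around $G$. By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ of norm one satisfies
$$\int G\,d\sigma-M^{-p}\ge\sup_{F\in\mathcal F_M}\int F\,d\sigma\ge0 .$$
This gives the second claim. ∎

### 3.3 Proof of Theorem 1

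Let $X$ be the output. By Lemma 2, $\theta_1\mapsto\Pr[X_1\in E]$ lies in $\mathcal F_{2M_0}$. The first part of Lemma 3 then gives error at least $(2M_0)^{-p}$, which is the first bound in the theorem.

For the second bound, set $M=d^{1/(2p+1)}$. We show that the error is at least $1-24M_0/M$. This is trivial if $M<2$, so assume $M\ge2$ and take $\sigma,\Delta$ from Lemma 3. Let $\chi=d\sigma/d|\sigma|\in\{\pm1\}$. Draw $\theta_1,\dots,\theta_d$ independently from $|\sigma|$, and define
$$S(x)=\frac1d\sum_{i=1}^d\chi(\theta_i)\mathbf 1_E(x_i).$$

**Under the target.** If $x\sim\pi$, the summands are independent, bounded by $1$, and have mean $\Delta$. Chebyshev's inequality gives $\Pr[S(x)>\Delta/2]\ge1-4/(d\Delta^2)$.

**Under the algorithm.** The likelihood (2) is a product over coordinates, so the $\theta_i$ remain independent given $\mathcal H$. Let $r_i=\mathbb E[\chi(\theta_i)\mid\mathcal H]$. Since $X$ is determined by $\mathcal H$, the conditional mean of $S(X)$ is at most $\frac1d\sum_i|r_i|$, and its conditional variance is at most $\frac1d$.

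Let $F_i(t)=\mathbb E[\operatorname{sign}r_i\mid\theta_i=t]$. Averaging Lemma 2 over the other parameters shows that $F_i\in\mathcal F_{M_0}$. Thus $\frac M{M_0}F_i\in\mathcal F_M$, and
$$\mathbb E|r_i|=\mathbb E[\chi(\theta_i)\operatorname{sign}r_i]=\int F_i\,d\sigma\le\frac{M_0}M\Delta .$$
By the Markov and Chebyshev inequalities,
$$\Pr\Big[S(X)>\frac\Delta2\Big]\le\Pr\Big[\frac1d\sum_i|r_i|>\frac\Delta4\Big]+\frac{16}{d\Delta^2}\le\frac{4M_0}M+\frac{16}{d\Delta^2}.$$

For each fixed $(\theta_i)$, the set $\{S>\Delta/2\}$ is a fixed subset of $\mathbb R^d$. So the total variation distance, averaged over instances, is at least
$$1-\frac{4M_0}M-\frac{20M^{2p}}d\ge1-\frac{24M_0}M=1-24e^{A\eta T}d^{-1/(2p+1)}.\qquad∎$$

## 4 Lower bound for large steps

In this section we scale so that $\mu=\frac13$. Let $n=C_1T^2$ for a large absolute integer $C_1$, and let $d'=d-n$. By choosing $C$ in Theorem 2 large in terms of $C_1$, we ensure that $d'\ge d/2$ and that $d$ exceeds any required constant.

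### 4.1 The hard instances

Let $\mathcal K$ be the set of symmetric $n\times n$ matrices with spectrum in $[\frac12,\frac32]$, and fix a unit vector $b\in\mathbb R^n$. Let $\phi(t)=t^2/2$ for $t\ge0$, and $\phi(t)=2t^2$ for $t<0$. For $B\in\mathcal K$ and $(x,z)\in\mathbb R^n\times\mathbb R^{d'}$, define
$$g_B(x,z)=\frac12x^\top B^{-1}x-a(z)\langle b,x\rangle+\sum_{i=1}^{d'}\phi(z_i),\qquad a(z)=\frac1{3\sqrt{d'}}\sum_{i=1}^{d'}z_i .$$
The cross term has a Hessian of norm $\frac13$. So $g_B$ is $\frac13$-strongly convex with a $\frac{13}3$-Lipschitz gradient, and it is minimized at $0$. Write $\pi_B\propto e^{-g_B}$.

**Lemma 4.** *For every $B\in\mathcal K$, the set*
$$E_B=\big\{(x,z):|a(z)|\ge\sqrt{d'}/10,\ \ |x-a(z)Bb|\le2\sqrt n\big\}$$
*has $\pi_B(E_B)\ge0.95$.*

*Proof.* Given $z$, the law of $x$ is $\mathcal N(a(z)Bb,B)$. So the second condition fails with probability $e^{-\Omega(n)}$.

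The density proportional to $e^{-\phi}$ has mean $(2\pi)^{-1/2}$ and variance at most $1$. Under its $d'$-fold product, $a(z)$ has mean at least $0.13\sqrt{d'}$ and variance at most $\frac19$, so the first condition fails with probability $O(1/d)$. The $z$-marginal of $\pi_B$ reweights this product by $\exp(\frac12a(z)^2b^\top Bb)$. This weight is increasing in $|a(z)|$, so it can only decrease the failure probability. ∎

We next strengthen the oracle. For a call $(\lambda,(v_x,v_z))$, set
$$\delta=1/\lambda,\qquad J=\mathbf I+\delta B,\qquad R=(B^{-1}+\delta\mathbf I)^{-1}=BJ^{-1}.$$
A *solve* on a vector $y$ returns $u=J^{-1}y$. This also reveals $Ry=Bu=(y-u)/\delta$. In one *round*, the stronger oracle reveals a fresh $\zeta\sim\mathcal N(0,R^{-1})$, and then performs solves on $b$, $v_x$ and $\zeta$.

A round suffices to simulate the call. Indeed, let $y_z=a(z)b+\delta v_x$. The $z$-marginal of the RGO is proportional to
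$$\exp\Big(-\sum_i\phi(z_i)-\frac\delta2|z-v_z|^2+\frac12y_z^\top Ry_z\Big),$$
which is determined by $Rb$ and $Rv_x$. Given $z$, the vector $R(y_z+\zeta)$ has the required law $\mathcal N(Ry_z,R)$. It is therefore enough to analyze algorithms which use $T$ rounds.

### 4.2 The posterior distribution

Let $\Gamma$ be the law of $\mathbf I+G$, where $G$ is as in Fact 3 with $\sigma=\frac1{12\sqrt n}$. We draw $B$ from $\Gamma$ conditioned on $\mathcal K$.

Let $U$ be the span of the vectors returned by the solves so far. The algorithm knows the restriction of $B$ to $U$. Let $\mathcal A_U$ be the affine space of symmetric matrices with this restriction. Let $\Gamma_U$ be the normalized restriction of the density of $\Gamma$ to $\mathcal A_U$. Under $\Gamma_U$, the block of $G$ on $U^\perp$ is again a Gaussian matrix as in Fact 3, with the same $\sigma$.

**Lemma 5.** *Suppose the posterior of $B$ has density $f$ on $\mathcal A_U$, supported in $\mathcal K$. A solve returning $u$ either reveals nothing and has $u\in U$, or yields a posterior on $\mathcal A_{U+\mathbb Ru}$ with density proportional to $f\cdot\det J$.*

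*Proof.* Write $J$ in blocks along $U\oplus U^\perp$. Only $J_{22}$ is unknown, so the Schur complement $S=J_{22}-J_{21}J_{11}^{-1}J_{12}$ is an affine coordinate on $\mathcal A_U$. The equation $Ju=y$ is equivalent to
$$Su_2=y':=y_2-J_{21}J_{11}^{-1}y_1,\qquad u_1=J_{11}^{-1}(y_1-J_{12}u_2).$$
If $y'=0$, then $u$ lies in $U$ and is known in advance.

Otherwise, the map $S\mapsto u_2=S^{-1}y'$ has the surjective differential $H\mapsto-S^{-1}Hu_2$. Its normal Jacobian is $(\det S)^{-1}$ times a function of $u_2$ alone. Its fibers are given by the affine equations $Su_2=y'$. By the coarea formula, the conditional density on a fiber is proportional to $f\det S$. Finally, $\det J=\det J_{11}\det S$, and $\det J_{11}$ is known. ∎

Call a history *regular* if $\Gamma_U(\mathcal K)\ge\frac12$. If the true matrix has $\|G\|\le\frac16$, then every history is regular. To see this, note that replacing the block $G_{22}$ by a fresh block $G_{22}'$ gives a matrix of norm at most $\frac13+\|G'_{22}\|$, and apply Fact 3. Hence all histories in a run are regular with probability $1-2e^{-\Omega(n)}$.

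**Lemma 6.** *Condition on a regular history of at most $T$ complete rounds. Let $V\supseteq U$ be a subspace of dimension at most $n/2$, and let $r\in V\cap U^\perp$, both determined by the history. Then*
$$\Pr\big[\operatorname{dist}(Br,V)<|r|/48\big]\le4e^{2T^2-\Omega(n)}.$$

*Proof.* Revealing $\zeta$ multiplies the posterior by $(\det B/\det J)^{1/2}e^{-\zeta^\top R\zeta/2}$. The exponential factor becomes constant after the solve on $\zeta$. Together with Lemma 5, this shows that the posterior is proportional to $\mathbf 1_{\mathcal K}e^\psi d\Gamma_U$. Here $\psi$ is a linear combination of $\log\det B$ and functions $\log\det(\mathbf I+\delta B)$, whose coefficients have absolute values summing to at most $4T$.

On the convex set $\mathcal K$, each of these functions has a gradient of Frobenius norm at most $2\sqrt n$. So $\psi$ extends to an $8T\sqrt n$-Lipschitz function on $\mathcal A_U$, which we center under $\Gamma_U$. Since $8T\sqrt n\,\sigma\le T$, Fact 1 gives $\mathbb E_{\Gamma_U}e^{t\psi}\le e^{t^2T^2/2}$ for all real $t$. By two applications of Cauchy–Schwarz, any event $\mathcal B$ has posterior probability at most
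$$\frac{\Gamma_U(\mathcal B)^{1/2}\,(\mathbb E_{\Gamma_U}e^{2\psi})^{1/2}}{\Gamma_U(\mathcal K)^2/\mathbb E_{\Gamma_U}e^{-\psi}}\le4e^{2T^2}\Gamma_U(\mathcal B)^{1/2}.$$

Under $\Gamma_U$, the projection of $Br$ onto $V^\perp$ has independent centered Gaussian coordinates of variance $|r|^2/(288n)$. There are at least $n/2$ of them. So its norm is below $|r|/48$ with probability $e^{-\Omega(n)}$. ∎

### 4.3 Proof of Theorem 2

Let $U_t$ be the space $U$ after $t$ rounds, and let $r_t$ be the projection of $b$ onto $U_t^\perp$. Then $\dim U_t\le3t$ and $|r_0|=1$.

**Progress in one round.** In round $t$, define
$$V=U_{t-1}+BU_{t-1}+\operatorname{span}(b,v_x),\qquad V^+=V+\mathbb R\zeta .$$
The space $V$ is known before the round. Outside the event of Lemma 6, we have $\operatorname{dist}(Br_{t-1},V)\ge|r_{t-1}|/48$.

Given $B$ and the past, the projection of $\zeta$ onto $V^\perp$ is a centered Gaussian in dimension at least $n/2$, whose covariance has condition number at most $3$. With probability $1-3e^{-\Omega(n)}$, it makes an angle of at least $30^\circ$ with any fixed line. Applying this to the line through the projection of $Br_{t-1}$ gives
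$$\operatorname{dist}(Br_{t-1},V^+)\ge|r_{t-1}|/96 .$$

By construction, $JU_t\subseteq V^+$, $r_{t-1}-r_t\in U_t$ and $r_{t-1}\in V$. Hence, modulo $V^+$,
$$Jr_t\equiv Jr_{t-1}\equiv\delta Br_{t-1}.$$
Since $\|J\|\le1+\frac32\delta$ and $\delta\ge1/\eta$, we obtain
$$|r_t|\ge\frac{|r_{t-1}|}{96(\eta+\frac32)}\ge\frac{|r_{t-1}|}{288(1+\eta\mu)}. \tag{3}$$

**The output.** Let $(X,Z)$ be the output. Apply Lemma 6 once more, with $V=U_T+BU_T+\operatorname{span}(b,X)$. Since $Bb\equiv Br_T$ modulo $V$, iterating (3) gives
$$|X-a(Z)Bb|\ge|a(Z)|\operatorname{dist}(Br_T,V)\ge\frac{|a(Z)|}{48}\big(288(1+\eta\mu)\big)^{-T}. \tag{4}$$
The exceptional events have total probability $O(T)e^{2T^2-\Omega(n)}$, which is at most $0.05$ if $C_1$ is large.

Suppose $|a(Z)|\ge\sqrt{d'}/10$. Then the hypothesis of the theorem, with $C$ large, makes the right side of (4) exceed $2\sqrt n=2\sqrt{C_1}\,T$. So the output lies in $E_B$ with probability at most $0.05$, on average over $B$. By Lemma 4, the total variation distance is at least $0.9$ for some $B$. ∎

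## 5 Exact sampling

We scale so that $\mu=1$ if $\eta\mu\le1$, and so that $\eta=1$ otherwise. In both cases $\eta\le1\le\mu$. For a large absolute constant $C_0$, define
$$h=\frac\eta{2\mu},\quad\tau=\eta-h,\quad\rho=\frac{1+\mu h}{1+\mu\eta},\quad M=\frac{C_0d}h,\quad R=M^2,\quad m=\Big\lceil\frac{10\log M}{\log(1/\rho)}\Big\rceil .$$
Checking the two cases shows that $\tau\ge\eta/2$, that $\log\frac1\rho\ge\frac\eta4$, and that $\log\frac1\rho=\Theta(\log(1+\eta\mu))$. In particular, $2m+1\le M^2$ and $1/\eta=O(m)$. It suffices to give an exact sampler which makes $O(m)$ calls in expectation.

### 5.1 Smoothed densities and their ratios

Let $p_s=\pi*\varphi_s$ and $b_s=\nabla\log p_s$, so that $\pi_{s,v}(x)=\pi(x)\varphi_s(x-v)/p_s(v)$. If $y\sim p_\eta$, then $\mathcal O(\eta,y)\sim\pi$. Our task is therefore to sample from $p_\eta$.

**Lemma 7.** *Let $0<s\le\eta$ and $X\sim\pi_{s,v}$. Then $b_s(v)=\mathbb E[X-v]/s$ and $\operatorname{Cov}X\preceq s\mathbf I$. Moreover,*
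$$-\frac1s\mathbf I\preceq\nabla b_s\preceq-\frac\mu{1+\mu s}\mathbf I\preceq-\frac12\mathbf I,\qquad|b_s(v)|\le\frac{|v|+\sqrt{sd}}s,\qquad|\partial_sb_s(v)|\le\frac{2(|v|+\sqrt{sd})}{s^2}.$$

*Proof.* Differentiation gives the formula for $b_s$, and also $\nabla b_s=s^{-2}\operatorname{Cov}X-s^{-1}\mathbf I$. By Fact 1, $\operatorname{Cov}X\preceq\frac s{1+\mu s}\mathbf I$. This proves the bounds on $\nabla b_s$.

Since $0$ minimizes $g$, the mode of $\pi_{s,v}$ is within distance $|v|$ of $v$. Fact 1 then gives $\|X-v\|_{L^2}\le|v|+\sqrt{sd}$, which bounds $b_s$.

Finally, $\partial_s\mathbb EX=\operatorname{Cov}(X,|X-v|^2)/(2s^2)$. By Cauchy–Schwarz and Fact 1, this has norm at most $\|X-v\|_{L^2}/s$. The bound on $\partial_sb_s$ follows. ∎

We cannot evaluate $p_s$. The following bridging construction [MGM06] cancels it from likelihood ratios. Given $a,a'\in\mathbb R^d$ and $n\ge1$, let $v_i=a+\frac in(a'-a)$. Let $\mathsf E^n_s(a,a')$ be the law of independent samples $X_i\sim\pi_{s,v_{i-1}}$ for $1\le i\le n$. Let $\bar{\mathsf E}^n_s(a,a')$ be the law when $X_i\sim\pi_{s,v_i}$ instead. Define the observable statistic
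$$\ell=\sum_{i=1}^n\log\frac{\varphi_s(X_i-v_i)}{\varphi_s(X_i-v_{i-1})}.$$

**Lemma 8.** *We have $d\bar{\mathsf E}_s^n/d\mathsf E_s^n=e^\ell\,p_s(a)/p_s(a')$. Let $\beta=|a-a'|^2/(ns)$. Under $\mathsf E_s^n$, the statistic $\ell$ has variance at most $\beta$, and its mean is within $\beta/2$ of $\log(p_s(a')/p_s(a))$.*

*Proof.* The first claim holds because the normalizing constants telescope. Let $w=(a'-a)/n$. The $i$th summand of $\ell$ is $\langle X_i-v_{i-1},w\rangle/s-|w|^2/(2s)$. By Lemma 7, its variance is at most $|w|^2/s$ and its mean is $\langle b_s(v_{i-1}),w\rangle-|w|^2/(2s)$. The same lemma shows that
$$\log p_s(v_i)-\log p_s(v_{i-1})-\langle b_s(v_{i-1}),w\rangle\in\big[-|w|^2/(2s),\,0\big].$$
Summing over $i$ finishes the proof. ∎

### 5.2 The Markov chain

Our chain has two kinds of moves.

**Reset.** From $y$, draw $\tilde y\sim\mathcal N(0,4\mathbf I)$, and sample $\mathsf E^{n_0}_\eta(y,\tilde y)$ with $n_0=\lceil32/\eta\rceil$. Move to $\tilde y$ with probability $\min(1,e^\Lambda)$, where $e^\Lambda=e^\ell\varphi_4(y)/\varphi_4(\tilde y)$. Otherwise stay at $y$.

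**Step.** From $y$, draw $x=\mathcal O(\eta,y)$, then $z\sim\mathcal N\big(x+\frac h\eta(y-x),\frac{h\tau}\eta\mathbf I\big)$, and then $y^+\sim\mathcal N(z,\tau\mathbf I)$. Move to $y^+$.

In a step, $z$ is a point on the Brownian bridge between $x$ and $y$. Consider a Brownian motion started from $\pi$. The law of $z$ given $y$ is the law of its position at time $h$, given its position $y$ at time $\eta$. This law has density
$$K(y,z)=\varphi_\tau(z-y)\,\frac{p_h(z)}{p_\eta(y)}. \tag{5}$$

A *block* is a reset followed by $m$ steps. It costs $O(m)$ calls, and we write $Q$ for its transition kernel. Its *trace* is $\gamma=(y_-;y_0,z_1,y_1,\dots,z_m,y_m)$, where $y_-$ is the starting point and $y_0$ is the point after the reset. The trace is *good* if all its entries other than $y_-$ have norm at most $R$.

**Lemma 9.** *The density $p_\eta$ is stationary for $Q$. From every starting point, $\mathbb E|y_0|^2\le M$, and the trace is good with probability at least $1-1/M$.*

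*Proof.* Steps preserve $p_\eta$ by (5). By Lemma 8, a reset is a Metropolis–Hastings move for the involution which swaps $y$ with $\tilde y$ and reverses the list of samples. So it also preserves $p_\eta$.

Consider a reset from $y$. Lemma 7 gives
$$\log\frac{p_\eta(\tilde y)}{p_\eta(y)}\ge\frac{|y|^2}4-\sqrt{\frac d\eta}\,\big(|y|+|\tilde y|\big)-\frac{|\tilde y|^2}{2\eta}.$$
The bias of $\ell$ is at most $(|y|^2+|\tilde y|^2)/32$. We also have $\log\frac{\varphi_4(y)}{\varphi_4(\tilde y)}\ge-\frac{|y|^2}8$ and $\sqrt{d/\eta}\,|y|\le\frac{|y|^2}{32}+\frac{8d}\eta$. Combining these bounds,
$$\Lambda\ge\frac{|y|^2}{16}-\xi_1-|\xi_2|.$$
Here $\xi_1\ge0$ is a function of $\tilde y$ with $\mathbb E\xi_1=O(d/\eta)$, and $\xi_2=\ell-\mathbb E[\ell\mid\tilde y]$ has $\mathbb E\xi_2^2=O(|y|^2+d)$.

For $|y|^2\ge d$, the Markov and Chebyshev inequalities bound the rejection probability by $O(d/(\eta|y|^2))$. Hence $\mathbb E|y_0|^2=O(d/\eta)$ for every $y$.

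In a step, both $z$ and $y^+$ have conditional mean $y+\tau b_\eta(y)$ and conditional covariance at most $2\eta\mathbf I$. This mean is $(1-\frac\eta4)$-Lipschitz in $y$, and has norm at most $\sqrt{\eta d}$ at $y=0$. Therefore
$$\max(\|z\|_{L^2},\|y^+\|_{L^2})\le\big(1-\tfrac\eta4\big)\|y\|_{L^2}+3\sqrt{\eta d}.$$
So all $2m+1$ entries have second moment $O(d/\eta)$, which is at most $M$ for large $C_0$. By Markov's inequality, the trace fails to be good with probability at most $(2m+1)M/R^2\le1/M$. ∎

### 5.3 Coupling one step

The kernel $K$ describes a diffusion with drift $b_{\eta-t}$. Two copies driven by the same noise contract by the factor $\rho$. We cannot simulate this coupling, since we can only estimate the drift. The next lemma corrects for the estimation error exactly. Its second part holds for each fixed $z$, which will be essential.

**Lemma 10.** *Let $\varepsilon=M^{-10}$. There is a procedure $\mathtt{Shadow}(y,z,y')$ which makes $M^{O(1)}$ expected calls on every input, and returns a point $z'$ with the following properties.*

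1. *For all $y,y'$, if $z\sim K(y,\cdot)$, then $z'\sim K(y',\cdot)$.*
2. *For all fixed $y,z,y'$ of norm at most $4R$, we have $|z'-z|\le\rho|y'-y|+\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Let $n\ge1/h$ be an integer to be chosen, and let $t_j=j\tau/n$. Let $\hat b_s(v)$ be the average of $(X-v)/s$ over $n$ fresh calls $X=\mathcal O(s,v)$.

**Two laws on records.** A *record* contains sequences $(Z_j)_{j=0}^n$ and $(Z'_j)_{j=0}^n$ with $Z_0=y$ and $Z_0'=y'$. They are linked by
$$Z'_{j+1}-Z_{j+1}=Z'_j-Z_j+\frac\tau nu_j,\qquad u_j=\hat b_{\eta-t_j}(Z'_j)-\hat b_{\eta-t_j}(Z_j). \tag{6}$$
We generate records in two ways.

- Under $P$, draw $Z_n\sim K(y,\cdot)$. Let $Z_j$ be the value at time $t_j$ of a Brownian bridge from $y$ to $Z_n$ on $[0,\tau]$. Build $Z'$ from (6). Then append samples from $\mathsf E_h^n(Z_n,Z'_n)$ and $\mathsf E^n_\eta(y',y)$.
- Under $P'$, generate $Z'$ from $y'$ in the same way, and build $Z$ from (6). Then append samples from $\bar{\mathsf E}_h^n(Z_n,Z'_n)$ and $\bar{\mathsf E}^n_\eta(y',y)$.

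Let $\ell_1,\ell_2$ be the statistics of the two appended lists. By (5), the sequence $Z$ has density $\frac{p_h(Z_n)}{p_\eta(y)}\prod_j\varphi_{\tau/n}(Z_{j+1}-Z_j)$ under $P$, and the analogous formula holds for $Z'$ under $P'$. The kernel which generates $u_j$ from $(Z_j,Z'_j)$ is the same under both laws. Given the earlier variables and $u_j$, the point $Z'_{j+1}$ is a translate of $Z_{j+1}$.

So, before the lists are appended, the likelihood ratio of $P'$ to $P$ is
$$W=\frac{p_h(Z'_n)}{p_h(Z_n)}\cdot\frac{p_\eta(y)}{p_\eta(y')}\cdot\Pi,\qquad\Pi:=\prod_{j=0}^{n-1}\frac{\varphi_{\tau/n}(Z'_{j+1}-Z'_j)}{\varphi_{\tau/n}(Z_{j+1}-Z_j)}.$$
By Lemma 8, the likelihood ratio of full records is $\widehat W=e^{\ell_1+\ell_2}\Pi$. We can compute this quantity from the record.

**The procedure.** Complete $Z_n=z$ to a record as under $P$, and select it with probability $(1-\frac\varepsilon2)\min(1,\widehat W)$. If it is not selected, draw independent records from $P'$ until one is selected, each with probability $1-(1-\frac\varepsilon2)\min(1,1/\widehat W)$. Return the point $Z'_n$ of the selected record. This uses $O(n^2/\varepsilon)$ expected calls on every input.

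If $z\sim K(y,\cdot)$, the first branch contributes the measure $(1-\frac\varepsilon2)\min(P,P')$. The second branch contributes $P'$ minus this measure. So the selected record has law $P'$, which proves the first claim.

**Contraction.** Now fix $y,z,y'$ of norm at most $4R$, and consider the first record. We write $\lesssim$ to hide factors $M^{O(1)}$ which do not depend on $n$.

Let $Z(t)$ be the whole Brownian bridge. Let $u(t)=u_j$ on $[t_j,t_{j+1})$, let $D(t)=y'-y+\int_0^tu$, and let $Z'(t)=Z(t)+D(t)$. Define the drift error
$$e(t)=b_{\eta-t}(Z'(t))-b_{\eta-t}(Z(t))-u(t).$$

The noise in each $u_j$ has $L^2$ norm at most $\sqrt{2d/(hn)}$. For $s\ge h$, the map $v\mapsto v+\frac\tau nb_s(v)$ is nonexpansive. Hence $\|D(t_j)\|_{L^2}\le|y'-y|+\sqrt{2d/(hn)}$. It follows that $Z(t)$, $Z'(t)$ and $u(t)$ have $L^2$ norms $\lesssim1$. It also follows that $Z$ and $Z'$ change by $\lesssim n^{-1/2}$ in $L^2$ within a grid interval. The space and time regularity in Lemma 7 now give
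$$\sup_t\|e(t)\|_{L^2}\lesssim n^{-1/2}. \tag{7}$$

Lemma 7 also gives $\frac d{dt}|D|\le-\frac\mu{1+\mu(\eta-t)}|D|+|e|$ for almost every $t$. Integrating,
$$|Z'_n-z|\le\rho|y'-y|+\int_0^\tau|e(t)|\,dt. \tag{8}$$

**The first record is usually selected.** By the heat equation and Itô's formula,
$$d\log p_{\eta-t}(Y)=\langle b_{\eta-t}(Y),dY\rangle-\tfrac12|b_{\eta-t}(Y)|^2dt$$
for both $Y=Z$ and $Y=Z'$. Also, $\log\Pi=-\int\langle u,dZ\rangle-\frac12\int|u|^2dt$. Substituting these identities into $W$, and using $dZ'=dZ+u\,dt$, yields
$$\log W=\int_0^\tau\big\langle e,\;dZ-b_{\eta-t}(Z)\,dt\big\rangle-\frac12\int_0^\tau|e|^2dt .$$

The bridge satisfies $dZ=d\mathsf B+\frac{z-Z(t)}{\tau-t}dt$, where $\mathsf B$ is a Brownian motion. It remains one if we add the oracle's independent random seeds to the filtration, and $e$ is then adapted. The bridge drift has $L^2$ norm at most $|z-y|/\tau+\sqrt{d/(\tau-t)}$, and the integral of this over $[0,\tau]$ is $\lesssim1$.

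So (7), the Itô isometry and Cauchy–Schwarz give $\mathbb E|\log W|\lesssim n^{-1/2}$. Lemma 8 gives $\mathbb E|\log\widehat W-\log W|\lesssim n^{-1/2}$.

Choose $n=M^{O(1)}$ so that $\mathbb E|\log\widehat W|\le\varepsilon/4$ and $\mathbb E\int|e|\le\varepsilon^2/4$. Since $1-\min(1,\widehat W)\le|\log\widehat W|$, the first record is selected with probability at least $1-\frac{3\varepsilon}4$. The integral in (8) exceeds $\varepsilon$ with probability at most $\frac\varepsilon4$. This proves the second claim. ∎

### 5.4 Coupling a block

**Lemma 11.** *There is a procedure $\mathtt{Couple}(y',\gamma)$ which makes $M^{O(1)}$ expected calls on every input, and has the following properties.*

1. *If $\gamma$ is the trace of a block run from any fixed point, the output has law $Q(y',\cdot)$.*
2. *If $y'=y_-$, the output is $y_m$.*
3. *For every fixed good $\gamma$ and every $y'\in\mathbb R^d$, the output is $y_m$ with probability at least $1-\frac1{2M}$.*

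*Proof.* If $y'=y_-$, return $y_m$. Otherwise, obtain $y'_0$ by a fresh reset from $y'$. For $j=1,\dots,m$, let $z'_j=\mathtt{Shadow}(y_{j-1},z_j,y'_{j-1})$. For $j<m$, let $y'_j=z'_j+(y_j-z_j)$.

For the last Gaussian move we use the reflection coupling. That is, we return $y_m$ with probability $\min\big(1,\varphi_\tau(y_m-z'_m)/\varphi_\tau(y_m-z_m)\big)$. Otherwise, we return the mirror image of $y_m$ in the hyperplane bisecting $z_m$ and $z'_m$.

By Lemma 10, each primed move has the correct conditional law given the past of both chains. This proves the first claim. The second holds by construction.

For the third, Lemma 9 gives $|y'_0|\le R$ except with probability $M^{-3}$. As long as the conclusion of Lemma 10 keeps holding, induction gives
$$|z'_j-z_j|\le2R\rho^j+j\varepsilon\le3R .$$
So the inputs to the next call of $\mathtt{Shadow}$ have norm at most $4R$. Thus, except with further probability $m\varepsilon\le M^{-8}$, we reach $r:=|z'_m-z_m|\le3M^{-8}$.

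The last move then fails with probability at most $(2Rr+r^2/2)/\tau\le7M^{-5}$. The three failure probabilities sum to at most $\frac1{2M}$. ∎

For good $\gamma$, let $q\le\frac1{2M}$ be the probability that $\mathtt{Couple}(y',\gamma)\ne y_m$. We define $\mathtt{Residual}(y',\gamma)$ as follows. Using independent runs of $\mathtt{Couple}$ as coins of bias $q$, toss a coin of bias $Mq$ by Fact 4. On tails, return $y_m$. On heads, rerun $\mathtt{Couple}$ until its output differs from $y_m$, and return that output. By construction,
$$\operatorname{Law}\big(\mathtt{Couple}(y',\gamma)\big)=\Big(1-\frac1M\Big)\delta_{y_m}+\frac1M\operatorname{Law}\big(\mathtt{Residual}(y',\gamma)\big). \tag{9}$$

The expected number of runs is at most $19M+M$. By Wald's identity, there is an absolute integer $C_2$ such that both procedures make at most $M^{C_2}$ expected calls.

### 5.5 Proof of Theorem 3

Let $k=2C_2$.

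> **Algorithm 1:** $\mathtt{ExactSample}$
>
> 1. Run $k$ consecutive blocks starting from $0$, with traces $\gamma_1,\dots,\gamma_k$.
> 2. Mark each good trace as *certified*, independently with probability $1-\frac1M$.
> 3. If some trace is certified, return the endpoint of $\gamma_k$.
> 4. Otherwise, set $y'\gets\mathtt{ExactSample}$, using fresh randomness.
> 5. For $j=1,\dots,k$: set $y'\gets\mathtt{Residual}(y',\gamma_j)$ if $\gamma_j$ is good, and $y'\gets\mathtt{Couple}(y',\gamma_j)$ if it is not.
> 6. Return $y'$.

**Complexity.** By Lemma 9, each trace is uncertified with probability at most $2/M$ given the past. So Line 4 is reached with probability at most $(2/M)^k\le M^{-C_2}$. The number of invocations is therefore geometric with mean at most $2$.

Each invocation spends $O(km)$ calls in Line 1. Line 5 contributes at most $M^{-C_2}\cdot kM^{C_2}=k$ calls in expectation. The total is $O(m)$.

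**Correctness.** Let $\nu$ be the law of the output. Using the traces and marks of Lines 1 and 2, define a random map $\Psi$ which processes $y'$ through $j=1,\dots,k$. If $\gamma_j$ is certified, it replaces $y'$ by the endpoint of $\gamma_j$. Otherwise it acts as in Line 5.

By (9), given $\gamma_j$ and averaging over its mark, this update has the law of $\mathtt{Couple}(y',\gamma_j)$. The first part of Lemma 11 then gives $\Psi(y')\sim Q^k(y',\cdot)$.

Suppose some $\gamma_j$ is certified. After that update, $y'$ is the endpoint of $\gamma_j$. By the second part of Lemma 11, every later update also returns the endpoint of its trace. So on this event $\Psi$ is constant, and its value is the point returned in Line 3.

In all cases, then, the output is distributed as $\Psi(Y)$ for an independent $Y\sim\nu$. Hence $\nu=\nu Q^k$. We also have $p_\eta=p_\eta Q^k$. Since $\Psi$ is constant with probability at least $\frac12$, the kernel $Q^k$ contracts total variation distance by a factor of $\frac12$. Therefore $\nu=p_\eta$.

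One more call $\mathcal O(\eta,\cdot)$ at the output returns an exact sample from $\pi$. ∎

## 6 Putting it all together: proof of Corollary 1

Let $c,C$ be as in Theorem 1, and set $\epsilon_0=c/6$. The upper bounds in Parts 1 and 2 follow from Proposition 1. The upper bound in Part 3 is Theorem 3.

**Part 1.** Suppose $T$ calls achieve error $\epsilon\le2\epsilon_0$. Theorem 1 gives
$$C\eta\mu T\ge\log(c/\epsilon)\ge\log3\qquad\text{and}\qquad C\eta\mu T\ge c\log d-\log(2C).$$
Together these imply $\eta\mu T=\Omega(\log\frac d\epsilon)$.

**Part 2.** Two centered Gaussians with very different variances are nearly mutually singular. So an algorithm with error $\epsilon\le\epsilon_0$ must make a call with probability at least $1-2\epsilon\ge\frac12$. In particular $T=\mathsf T_{\max}(\epsilon)\ge1$, so the hypothesis of Theorem 2 must fail for this $T$. Taking logarithms gives the lower bound.

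**Part 3.** Suppose an algorithm has error at most $\epsilon_0$ and makes at most $\bar T$ expected calls on every instance. As just noted, $\bar T\ge\frac12$. Stop it after $\lfloor\bar T/\epsilon_0\rfloor$ calls. By Markov's inequality, the resulting algorithm has error at most $2\epsilon_0$.

If $\eta\mu\le1$, the argument for Part 1 gives $\bar T=\Omega(\frac1{\eta\mu}\log2d)$. If $\eta\mu\ge1$, Theorem 2 and $\bar T\ge\frac12$ give $\bar T=\Omega\big(1+\frac{\log2d}{\log(1+\eta\mu)}\big)$. ∎

## References

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT 2020.

[CBL22] N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.

[CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

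[CCSW22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022; arXiv:2202.06386.

[CDL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS 2023.

[CGL+22] S. Chewi, P. Gerber, C. Lu, T. Le Gouic, P. Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension. COLT 2022.

[DM19] A. Durmus, É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 2019.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[FH12] J. Flegal, R. Herbei. Exact sampling for intractable probability distributions via a Bernoulli factory. *Electronic Journal of Statistics*, 2012.

[FYC23] J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. COLT 2023.

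[GLMP24] A. Göbel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

[Gül92] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.

[Hub16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.

[LC26] L. Liu, S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

[LMH15] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS 2015.

[LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021. We cite the corrected version, arXiv:2010.03106.

[MG98] D. Murdoch, P. Green. Exact sampling from a continuous state space. *Scandinavian Journal of Statistics*, 1998.

[MGM06] I. Murray, Z. Ghahramani, D. MacKay. MCMC for doubly-intractable distributions. UAI 2006.

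[Nea01] R. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.

[Ope26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

[PW96] J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[Ven26] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

[Wil00] D. Wilson. How to couple from the past using a read-once source of randomness. *Random Structures & Algorithms*, 2000.

[ZS26a] H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492.

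[ZS26b] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
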